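# Feedback linearization from rich, noise-free data: a proof by superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearizing change of coordinates and feedback for an unknown control-affine system can be sought in the span of a dictionary of functions, by imposing the linearization equation at finitely many samples. De Persis, Gadginmath, Pasqualetti and Tesi proved that the sampled equation has the same solutions as the equation on the whole domain. Their theorem applies when the samples are noise-free and satisfy a rank condition with respect to a finite family of functions spanning the terms of the equation. We give a shorter proof of the full theorem. The rank condition makes the equation at any point a linear combination of the equations at the samples, and the result follows with no auxiliary lemma.

## I. Introduction

Feedback linearization makes linear design tools available for nonlinear plants. When the model is unknown, the equation that defines the linearizing transformation can be evaluated only where measurements were taken. One must then explain why a solution computed from these measurements remains a solution elsewhere. The objective of this note is to give a direct explanation in the setting of [1].

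*Related work.* The model-based theory is presented in [2], and a data-driven approach through the Koopman generator in [3]. In [4], the unknown transformations are expanded in a dictionary and computed from the null space of a data matrix. That work guarantees validity beyond the samples when the dictionary contains a solution and the null space has dimension one. The main result of [1], Theorem 2, allows null spaces of any dimension under a rank condition on the data. Its proof, the only one we know of, combines a Kronecker factorization taken from the model-based analysis with a lemma comparing the ranks of two data matrices. All our references to [1] are to its arXiv version.

The idea we use is an established one. Expressing unobserved behavior as a linear combination of recorded data is the principle of the fundamental lemma of Willems et al. [5]. The closest precedent for our argument is the proof of [6, Theorem 2] for linear systems. There, a rank condition is used to solve for weights on the data, and the weights are then passed through an unknown linear map. Nonlinear versions of the principle based on dictionaries appear in [7] and [8, Lemma 2]. In interpolation theory, the same idea appears as the Lagrange representation of a function by its values at the nodes [9].

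*Contribution.* We apply this principle to the linearization equation itself and obtain a proof of [1, Theorem 2] in a few lines (Section III). As in [1], the data are noise-free, and the passage from the samples to the whole domain requires a rank condition (Assumption 1). The proof needs no model-based characterization, factorization or rank lemma. The theorem is due to the authors of [1], and our contribution is the shorter route to it. Section IV compares the two proofs and records two consequences of the identity on which ours rests.

*Notation and definitions.* The operator $\operatorname{vec}$ stacks the columns of a matrix, $\operatorname{col}$ stacks its arguments vertically, and $|\cdot|$ is the Euclidean norm. Linear combinations of functions have constant real coefficients.

## II. Problem setting

### A. The linearization equation

Let

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}
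$$

where $f$ and $g$ are smooth and unknown, and let $\mathcal D$ be a neighborhood of an operating point $x^0$. We call a triple $(x,u,\dot x)$ *admissible* if $x\in\mathcal D$, $u\in\mathbb R^m$ and (1) holds.

Fix a pair $(A_c,B_c)$ in Brunovský form, that is, made of $m$ chains of integrators of total length $n$. Feedback linearization asks for a coordinate transformation $\tau$, a function $\delta$ and a nonsingular matrix function $\gamma$ such that

$$
\frac{\partial\tau}{\partial x}\,\dot x=A_c\tau(x)+B_c\big(\delta(x)+\gamma(x)u\big) \tag{2}
$$

for every admissible triple.

Following [1], take known dictionaries $Z:\mathcal D\to\mathbb R^s$, $Y:\mathcal D\to\mathbb R^p$ and $W:\mathcal D\to\mathbb R^{r\times m}$, with $Z$ differentiable, and look for

$$
\tau=TZ,\qquad \delta=NY,\qquad \gamma=MW
$$

with constant matrices $T,N,M$. The residual of (2) is linear in $v=\operatorname{col}(\operatorname{vec}T,\operatorname{vec}N,\operatorname{vec}M)$. We denote its matrix by $F$, so that

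$$
F(x,u,\dot x)\,v=A_cTZ(x)+B_c\big(NY(x)+MW(x)u\big)-T\frac{\partial Z}{\partial x}\dot x . \tag{3}
$$

This is the matrix in [1, (9a)]. Equation (2) becomes condition (10) of [1]:

$$
F(x,u,\dot x)\,v=0\quad\text{for every admissible }(x,u,\dot x). \tag{4}
$$

### B. Objective and assumption on the data

A noise-free dataset is a finite collection $\mathbb D=\{(x_i,u_i,\dot x_i)\}_{i=0}^{L-1}$ of admissible triples. It determines the matrix

$$
\mathcal F(\mathbb D)=\operatorname{col}\big(F(x_0,u_0,\dot x_0),\ldots,F(x_{L-1},u_{L-1},\dot x_{L-1})\big).
$$

We want to compare $\ker\mathcal F(\mathbb D)$ with the set of solutions of (4).

As in [1, (11)–(12)], let $\phi=\operatorname{col}(\phi_1,\ldots,\phi_{n_b})$ be a vector of *basis functions*. By definition, these are linearly independent real functions on $\mathcal D\times\mathbb R^m$ such that every entry of $F(x,u,f(x)+g(x)u)$ is a linear combination of them. The coefficients of these combinations need not be known. The following condition is [1, Assumption 4].

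**Assumption 1.** The $L\times n_b$ matrix

$$
P=\operatorname{col}\big(\phi(x_0,u_0)^\top,\ldots,\phi(x_{L-1},u_{L-1})^\top\big)
$$

has rank $n_b$. In other words, the vectors $\phi(x_i,u_i)$ span $\mathbb R^{n_b}$.

The statement in [1] also assumes that the linearization problem is solvable and that the dictionaries contain a solution. These hypotheses ensure that (4) has a solution useful for control. They play no role in either proof, so we omit them.

## III. Main result

**Theorem 1 (From the samples to the whole domain, [1, Theorem 2]).** Let $\mathbb D$ be a noise-free dataset.

(i) Every solution $v$ of (4) belongs to $\ker\mathcal F(\mathbb D)$.

(ii) Under Assumption 1, every $v\in\ker\mathcal F(\mathbb D)$ is a solution of (4).

*Proof.* (i) The samples are admissible, so (4) applies to each of them.

(ii) Fix an admissible triple $(x,u,\dot x)$. By Assumption 1, there are real numbers $a_0,\ldots,a_{L-1}$ such that

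$$
\phi(x,u)=\sum_{i=0}^{L-1}a_i\,\phi(x_i,u_i). \tag{5}
$$

Since this relation holds for each $\phi_k$, it holds for every linear combination of the $\phi_k$, and hence for every entry of $F$:

$$
F(x,u,\dot x)=\sum_{i=0}^{L-1}a_i\,F(x_i,u_i,\dot x_i). \tag{6}
$$

If $v\in\ker\mathcal F(\mathbb D)$, each matrix on the right annihilates $v$, and so does the matrix on the left. ∎

The weights in (5) are chosen using only $\phi$, the sampled states and inputs, and the point $(x,u)$. The same weights therefore work for every $v$ and for every system that admits $\phi$ as a vector of basis functions. In the next example they can be written down explicitly.

**Example 1 (Explicit weights).** Take the system and dictionaries of [1, Example 1], with $\mathcal D=\mathbb R^2$ and unknown parameters $\theta_1,\theta_2$:

$$
\dot x_1=\theta_1x_1+u,\qquad \dot x_2=\theta_2(x_2-x_1^2)+u,
$$

$$
Z=Y=\operatorname{col}(x_1,x_2,x_1^2,x_2^2),\qquad W=\operatorname{col}(1,Z).
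$$

In this example, subscripts on $x$ denote components. The entries of $Z$, $Wu$ and $\frac{\partial Z}{\partial x}\dot x$, and hence those of $F$, are linear combinations of the entries of

$$
\phi=\operatorname{col}(x_1,\;x_2,\;u,\;x_1^2,\;x_2^2,\;x_1u,\;x_2u,\;x_1^2x_2,\;x_1^2u,\;x_2^2u).
$$

Put $h_\pm(t)=(t^2\pm t)/2$ and consider the following ten samples.

| Sampled state and input | Weight at the point $(x_1,x_2,u)$ |
|---|---|
| $(1,0,0)$ | $(1-u)h_+(x_1)-x_1^2x_2$ |
| $(-1,0,0)$ | $(1-u)h_-(x_1)$ |
| $(0,1,0)$ | $(1-u)h_+(x_2)-x_1^2x_2$ |
| $(0,-1,0)$ | $(1-u)h_-(x_2)$ |
| $(1,1,0)$ | $x_1^2x_2$ |
| $(\pm1,0,1)$ | $u\,h_\pm(x_1)$ |
| $(0,\pm1,1)$ | $u\,h_\pm(x_2)$ |
| $(0,0,1)$ | $u(1-x_1^2-x_2^2)$ |

The identities $h_+(t)-h_-(t)=t$ and $h_+(t)+h_-(t)=t^2$ give (5), one monomial at a time. Thus (6) holds, and for all values of $\theta_1,\theta_2$ the equations at these ten samples have exactly the solutions of (4). ∎

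**Remark 1 (Nonsingularity).** Theorem 1, like [1, Theorem 2], concerns equation (4). To obtain a controller, one must still select a solution for which $T\frac{\partial Z}{\partial x}(x^0)$ and $MW(x^0)$ are nonsingular.

This selection is needed even with one input, contrary to the statement of [1, Proposition 4]. Take $\dot x=u$, $x^0=0$, $Z=\operatorname{col}(x,x^2)$, $Y=x$ and $W=\operatorname{col}(1,x)$. Each dictionary is linearly independent, and together they contain the linearizing solution $(\tau,\delta,\gamma)=(x,0,1)$. They also contain $(x^2,0,2x)$, which satisfies (2) but is singular at $x^0$. This example does not affect Theorem 1.

## IV. Discussion

### A. Comparison with the earlier proof

Part (i) is immediate in both treatments. For part (ii), the proof in [1] has four steps.

1. It takes the coefficients from the proof of the model-based result [1, Theorem 1] and assembles them into a matrix $\Gamma$ with $F=(I_n\otimes\phi^\top)\Gamma$.
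2. It stacks this identity over the samples to obtain $\mathcal F(\mathbb D)=Q\Gamma$, where $Q$ has size $nL\times nn_b$.
3. It shows in a separate lemma [1, Lemma 2] that $Q$ has full column rank if and only if $P$ does.
4. It deduces $\ker\mathcal F(\mathbb D)=\ker\Gamma$ and returns to the factorization in step 1.

That argument reads Assumption 1 as independence of the columns of $P$. It must therefore form the coefficients $\Gamma v$ of the residual and prove that they vanish.

Our argument reads the same assumption as saying that the rows of $P$ span $\mathbb R^{n_b}$. The resulting weights are scalars, so they apply to all entries of $F$ at once. Neither $\Gamma$ nor $Q$ is formed, and there is no second rank to compute. Both proofs are elementary. The gain is that the four steps reduce to the passage from (5) to (6), which shows how each unmeasured equation follows from the measured ones.

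### B. Consequences of superposition

Identity (6) does not require $v$ to lie in the null space. It therefore also gives information on approximate solutions and on the dynamics. Under Assumption 1, the weights in (5) can be taken to be the entries of

$$
a(x,u)=P(P^\top P)^{-1}\phi(x,u), \tag{7}
$$

because $P^\top a(x,u)=\phi(x,u)$.

**Proposition 1.** Let $\mathbb D$ be a noise-free dataset satisfying Assumption 1, and let $a$ be given by (7). For every admissible $(x,u,\dot x)$ and every $v$,

$$
|F(x,u,\dot x)v|\le |a(x,u)|\;|\mathcal F(\mathbb D)v|, \tag{8}
$$

and

$$
\frac{\partial Z}{\partial x}(x)\,\dot x=\sum_{i=0}^{L-1}a_i(x,u)\,\frac{\partial Z}{\partial x}(x_i)\,\dot x_i . \tag{9}
$$

*Proof.* Multiply (6) by $v$. The triangle and Cauchy–Schwarz inequalities give (8).

For (9), note that the $(1,1)$ entry of $A_c$ is zero. The coefficient of $T_{1k}$ in the first row of (3) is therefore $-\frac{\partial Z_k}{\partial x}\dot x$. Reading (6) at these entries, for $k=1,\ldots,s$, gives (9). ∎

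Inequality (8) bounds the residual at any point by the residual on the data. It is an instance of a classical estimate, since $|a|^2=\phi^\top(P^\top P)^{-1}\phi$ is the reciprocal of the Christoffel function associated with $\phi$ and the samples (see [10] for the polynomial case).

Identity (9) shows how much information Assumption 1 carries. If $\phi$ is known, the data determine $f(x)+g(x)u$ wherever $\frac{\partial Z}{\partial x}$ has rank $n$, and in particular wherever some $TZ$ is a coordinate transformation. This parallels the data-based representation of linear systems in [6, Theorem 1].

## V. Concluding remarks

For noise-free data satisfying the rank condition of [1], the linearization equation at every admissible point is a linear combination of the sampled equations. This observation proves the main theorem of [1] in full.

The proof uses only the fact that the entries of $F$ lie in the span of the basis functions. It therefore applies unchanged to any design equation that is linear in its unknown coefficients, provided its terms lie in such a span and the corresponding rank condition holds. It does not address the design of an experiment that meets the rank condition, or the effect of measurement noise.

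## References

[1] C. De Persis, D. Gadginmath, F. Pasqualetti and P. Tesi, "Feedback linearization through the lens of data," arXiv:2308.11229. Journal version: *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2025.3618399.

[2] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[3] D. Gadginmath, V. Krishnan and F. Pasqualetti, "Data-driven feedback linearization using the Koopman generator," arXiv:2210.05046.

[4] C. De Persis, D. Gadginmath, F. Pasqualetti and P. Tesi, "Data-driven feedback linearization with complete dictionaries," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023, pp. 3037–3042.

[5] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[6] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

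[7] M. Alsalti, V. G. Lopez, J. Berberich, F. Allgöwer and M. A. Müller, "Data-based control of feedback linearizable systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 7014–7021, 2023.

[8] A. Sasfi, F. Dörfler, I. Markovsky and J. Eising, "Data-driven control of polynomial systems using implicit methods," arXiv:2611.24600, 2026.

[9] P. J. Davis, *Interpolation and Approximation*. Blaisdell, 1963.

[10] P. Nevai, "Géza Freud, orthogonal polynomials and Christoffel functions. A case study," *J. Approx. Theory*, vol. 48, pp. 3–167, 1986.
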